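# Shape-free estimation of noise levels: application to heteroskedastic mean estimation at the oracle risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common mean of $n$ Gaussian vectors in $\mathbb R^p$ is estimated when each vector has its own unknown noise level and all share an unknown covariance shape. An explicit estimator is proposed whose risk is that of the oracle weighted mean, with constant one, plus a remainder. For $n$ and $p$ above an absolute constant, a matching local minimax bound gives the order of this remainder at every profile of noise levels. Unless the two best samples dominate, it is a fraction $\Theta(1/\min(n,p))$ of the oracle risk, even when $p$ is too large for the shape to be estimated.

## 1. Introduction

Aggregating the reports of annotators, sensors or locally trained models is a basic task in machine learning. When the noise levels of the sources are known, the inverse-variance weighted mean is optimal. In practice they are unknown, and each sample brings its own nuisance parameter [1]. This paper considers samples whose covariances are unknown multiples of one unknown matrix, called the shape. This is the compound Gaussian model [2] with a location parameter. Its likelihood is unbounded, and it has been fitted by regularized optimization [3].

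The problem is known in learning theory as heteroskedastic, or entangled, mean estimation. In dimension one, the oracle rate is unattainable in general, and the achievable rates have been studied in detail [4–9]. For spherical noise, the rate of an oracle deprived of its best sample is nearly attained when $p$ is at least of order $\log n$ [4]. Compton and Valiant [8] attain it up to logarithmic factors for every $p\ge2$. General covariances are treated in [10], under a bound on a fraction of them and without an oracle comparison. Multivariate heteroskedastic estimation is listed among the open directions in [11].

To the best of our knowledge, two questions have remained open: whether the oracle risk itself can be reached, and what an unknown shape costs. Plugging in Tyler's shape estimator [12] is impossible for $n\le p$. In that regime, an affine equivariant estimator cannot even adapt its weights to the data [13].

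The main contribution of this paper is an answer to both questions. For sorted noise levels $\tau_{(1)}\le\dots\le\tau_{(n)}$, the optimal risk, in a local minimax sense, is
$$
\Big(\sum_{i\ge1}\frac1{\tau_{(i)}}\Big)^{-1}+\Theta\bigg(\Big(\frac1{\tau_{(2)}}+\min(n,p)\sum_{i\ge3}\frac1{\tau_{(i)}}\Big)^{-1}\bigg).
$$
The only assumption is that $n$ and $p$ exceed an absolute constant. The upper bound (Proposition 4.2) holds in every direction, with no logarithmic factor and no condition number. The lower bound is Proposition 5.2. If the shape is known, both hold with $p$ in place of $\min(n,p)$.

## 2. Data Model

Independent samples
$$
x_i\sim\mathcal N(\mu,\tau_i\Sigma),\qquad 1\le i\le n,
$$
are observed, where $\mu\in\mathbb R^p$, $\tau_i>0$ and the positive definite matrix $\Sigma$ are unknown. Write $\langle a,b\rangle_M=a^TMb$ and $\|a\|_M^2=a^TMa$. The risk of an estimator is $\mathcal R(\hat\mu)=p^{-1}\mathbb E\|\hat\mu-\mu\|^2_{\Sigma^{-1}}$.

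Let $W_j=\sum_{i\ge j}1/\tau_{(i)}$. The oracle is
$$
\mu^\star=\frac1{W_1}\sum_i\frac{x_i}{\tau_i}\sim\mathcal N(\mu,\Sigma/W_1),
$$
and its risk is $1/W_1$. We set
$$
m=\min(n,p),\qquad \Delta=\Big(\frac1{\tau_{(2)}}+mW_3\Big)^{-1},\qquad\beta=\frac1{W_2},\qquad\gamma=\frac1{W_3}.
$$
These definitions give
$$
\tfrac12\min(\tau_{(2)},\gamma)\le\beta\le\min(\tau_{(2)},\gamma),\qquad\gamma\le\tau_{(3)},\qquad\frac\beta m\le\Delta\le\min\Big(\beta,\frac\gamma m\Big)\le2\Delta.\tag{1}
$$
Throughout, $c$ and $C$ are positive absolute constants, and $n,p\ge m_0$ for a sufficiently large absolute constant $m_0$.

For a random variable $X$ and a deterministic $y>0$, we write $X\prec y$ if, for every $r\ge2$, there are $C_r$ and $m_r$ depending only on $r$ such that $\|X\|_{L^r}\le C_ry$ whenever $m\ge m_r$. The constants are uniform over all other parameters and indices. For $X>0$, we write $X\asymp y$ if $X\prec y$ and $1/X\prec1/y$. The following rules require no independence.

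- By Hölder's inequality, $\prec$ is preserved by fixed positive powers and by products of boundedly many factors.
- By Minkowski's inequality, it is preserved by arbitrary sums and integrals.
- By Jensen's inequality, if $X_j>0$ and $1/X_j\prec1/y_j$, then $1/\sum X_j\prec1/\sum y_j$. The same holds for integrals.

A random vector $a$ is said to have *level* $v$ if $u^Ta\prec\sqrt v$ for every deterministic unit vector $u$.

## 3. Shape-free estimation of the noise levels

In this section, $\mu=0$ and $\Sigma=I$, so that $x_i$ has level $\tau_i$. Section 4 shows that no generality is lost.

Comparing noise levels only requires a quadratic form with about $m$ comparable leading eigenvalues. Let $k=\min(p,\lfloor n/100\rfloor)$, so that $m/200\le k\le m$. A block $B$ of $8k$ samples is split into pairs, and $y_1,\dots,y_{4k}\in\mathbb R^k$ denote the first $k$ coordinates of the differences within pairs. Define
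$$
S_B=\sum_{j=1}^{4k}\frac{y_jy_j^T}{y_{j1}^2}.
$$
As in [12, 14], differences remove the mean and self-normalization removes the scales. The inverse $S_B^{-1}$ is padded with zeros to size $p\times p$.

**Proposition 3.1 (Data-driven metric).** *Let $M=S_B^{-1}/\operatorname{tr}(S_B^{-1})$.*

*(i) If $a$ is any random vector and $g\sim\mathcal N(0,I)$ is independent of $(M,a)$, then $\|g\|_M^2-1\prec m^{-1/2}$ and $\|g-a\|_M^{-2}\prec1$.*

*(ii) If $M,a,b$ are independent and $a,b$ have levels $v_a,v_b$, then $\|a\|_M^2\prec v_a$ and $\langle a,b\rangle_M\prec\sqrt{v_av_b/m}$.*

*Proof.* The noise levels cancel in $S_B$, so the $y_j$ may be taken as the rows of a standard Gaussian matrix $Y$. Let $\xi_1\le\dots\le\xi_{4k}$ be the sorted values of $|y_{j1}|$, and let $\ell=\lfloor k/2\rfloor$.

The least singular value of a $2k\times k$ standard Gaussian matrix is below $\varepsilon\sqrt k$ with probability at most $(C\varepsilon)^k$ [15, Proposition 10.4]. Let $\sigma$ be its minimum over the at most $16^k$ choices of $2k$ rows of $Y$. A union bound gives $\sigma^{-2}\prec1/k$. Moreover, $\xi_{2k}^2\le\sum_j\xi_j^2/(2k)\prec1$. Keeping the $2k$ rows with the smallest $|y_{j1}|$ yields
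$$
\|S_B^{-1}\|\le\xi_{2k}^2/\sigma^2\prec1/k.
$$
Next, $\mathbb P(\xi_{\ell+1}\le\varepsilon)\le16^k\varepsilon^{\ell+1}$, so $1/\xi_{\ell+1}\prec1$. On unit vectors orthogonal to the $\ell$ rows with the smallest $|y_{j1}|$, the quadratic form of $S_B$ is at most $\|Y\|^2/\xi_{\ell+1}^2\prec k$.

By the Courant–Fischer theorem, the decreasing eigenvalues of $M$ therefore satisfy $\lambda_1/\lambda_{k-\ell}\prec1$. Since $(k-\ell)\lambda_{k-\ell}\le1\le k\lambda_1$, we obtain $\lambda_1\prec1/m$ and $1/\lambda_{k-\ell}\prec m$.

Given $M$, the $L^r$ norm of $\|g\|_M^2-1$ is at most $C_r(\sum\lambda_j^2)^{1/2}\le C_r\sqrt{\lambda_1}$. Given $(M,a)$, the variable $\|g-a\|_M^2$ stochastically dominates $\lambda_{k-\ell}\chi^2_{k-\ell}$. This proves (i).

Expanding $\|a\|_M^2$ in the eigenbasis of $M$ and using $\sum\lambda_j=1$ gives $\|a\|_M^2\prec v_a$. Given $(M,a)$, the $L^r$ norm of $\langle a,b\rangle_M$ is at most $C_r\sqrt{v_b}\,\|Ma\|\le C_r\sqrt{v_b\lambda_1}\,\|a\|_M$. This proves (ii). $\square$

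A pilot estimate of the mean is now constructed by averaging close pairs at all scales. For a set $G$ of at least two indices and $t>0$, let
$$
\varphi_{ij}=\big(t+\|x_i-x_j\|_M^2\big)^{-4},\qquad D=\sum_{i\ne j}\varphi_{ij},\qquad U=\sum_{i\ne j}\varphi_{ij}x_i,
$$
where the sums run over ordered pairs in $G$. The pilot and its estimated precision are
$$
a_G=\frac1\Psi\int_0^\infty\frac U{\sqrt D}\,dt,\qquad\Psi=\int_0^\infty\sqrt D\,dt.\tag{2}
$$
Multiplying $M$ by $\kappa>0$ leaves $a_G$ unchanged and multiplies $1/\Psi$ by $\kappa$. Let $W(G)=\sum_{i\in G}1/\tau_i$, and let $W^-(G)$ be this sum without its largest term.

**Proposition 3.2 (Pilot estimate).** *Let $M$ be as in Proposition 3.1, with $B$ disjoint from $G$. There is a deterministic $v_G$ such that $a_G$ has level $v_G$, $1/\Psi\asymp v_G$, and*
$$
1/W(G)\le v_G\le9/W^-(G).
$$

*Proof.* A bar denotes the replacement of $\|x_i-x_j\|_M^2$ by $\tau_i+\tau_j$. Proposition 3.1(i) gives $\varphi_{ij}\asymp\bar\varphi_{ij}$, hence $D\asymp\bar D$ and $\Psi\asymp\bar\Psi$. We take $v_G=1/\bar\Psi$. With $N(t)=\#\{i\in G:\tau_i\le t\}$,
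$$
\frac{(N(t)-1)_+}{9t^2}\le\sqrt{\bar D}\le\sum_{i\in G}(t+\tau_i)^{-2}.
$$
Integration gives $W^-(G)/9\le\bar\Psi\le W(G)$.

Let $\omega_i=\sum_{j\ne i}\bar\varphi_{ij}$, so that $\sum_i\omega_i=\bar D$. We have
$$
\bar\varphi_{ij}\bar\varphi_{il}\le(t+\tau_i)^{-4}(t+\tau_i+\tau_j+\tau_l)^{-4}.
$$
The last factor is at most $\bar\varphi_{jl}$ if $j\ne l$, and at most $\bar\varphi_{ij}$ if $j=l$. Summing over $j,l$, and then combining with $\omega_i\le\bar D$, yields
$$
\omega_i\le(t+\tau_i)^{-2}\sqrt{\bar D},\qquad\tau_i\omega_i\le\bar D^{3/4}.\tag{3}
$$

We use the Gaussian Poincaré inequality in $L^r$ [16], conditionally on $M$. For a smooth, integrable and odd function $F$ of $(x_i)_{i\in G}$, it reads
$$
\|F\|_{L^r}\le C\sqrt r\,\Big\|\Big(\sum_i\tau_i\|\nabla_iF\|^2\Big)^{1/2}\Big\|_{L^r},\tag{4}
$$
where $\nabla_i$ is the gradient in $x_i$. Since $\|M\|\le1$, we have $\|\nabla_i\varphi_{ij}\|\le8\varphi_{ij}^{9/8}$. For a unit vector $u$, it follows that
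$$
\|\nabla_i(u^TU)\|\le\sum_{j\ne i}\Big(\varphi_{ij}+8|u^T(x_i+x_j)|\varphi_{ij}^{9/8}\Big)\prec\omega_i,\qquad\|\nabla_iD\|\prec\omega_i\bar D^{1/8}.
$$
By (3) and (4), $u^TU\prec(\sum_i\tau_i\omega_i^2)^{1/2}\le\bar D^{7/8}$. The quotient rule then gives $\|\nabla_i(u^TU/\sqrt D)\|\prec\omega_i/\sqrt{\bar D}$. Moreover, (3) and $\omega_i\le\bar D$ give
$$
\int_0^\infty\frac{\omega_i}{\sqrt{\bar D}}\,dt\le\min(1/\tau_i,\bar\Psi).
$$
Apply (4) to $\int_\varepsilon^{1/\varepsilon}u^TU/\sqrt D\,dt$ and let $\varepsilon\to0$ by Fatou's lemma. Treating the smallest $\tau_i$ separately,
$$
(\Psi\,u^Ta_G)^2\prec\sum_i\tau_i\min(1/\tau_i,\bar\Psi)^2\le\bar\Psi+W^-(G)\le10\bar\Psi.
$$
Division by $\Psi^2\asymp\bar\Psi^2$ gives the result. $\square$

If $a$, $b$ and $x_i$ are independent and centered at the mean, then $\langle x_i-a,x_i-b\rangle_M$ has expectation $\tau_i$ for any fixed $M$ of unit trace. This is Grubbs' three-instrument identity [17]. We use the clipped version
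$$
T_M(x;a,b)=\operatorname{median}\Big\{\frac{\rho(x)}{\sqrt k},\ \langle x-a,x-b\rangle_M,\ \rho(x)\Big\},\tag{5}
$$
where $\rho(x)=\min(\|x-a\|_M^2,\|x-b\|_M^2)$.

**Proposition 3.3 (Noise level estimates).** *Let $M$ be as in Proposition 3.1, and let $M$, $a$, $b$ and $(x_i)_{i\in I}$ be independent. Suppose that $a$ and $b$ have levels $\Lambda\beta$ and $\Lambda\gamma$, with $\Lambda\ge1$. Let $\kappa$ be any random variable with $\kappa\asymp1$ and $\kappa-1\prec m^{-1/2}$, and set $\hat\tau_i=\kappa T_M(x_i;a,b)$. Then, for $i\in I$,*
$$
\hat\tau_i\prec\Lambda(\tau_i+\beta),\qquad\hat\tau_i-\tau_i\prec\Lambda\sqrt{(\tau_i+\beta)(\tau_i+\gamma)/m}.\tag{6}
$$
*With $I'=\{i\in I:\tau_i\ge\gamma\}$, every unit vector $u$ satisfies*
$$
\sum_{i\in I'}\Big(\frac1{\hat\tau_i}-\frac1{\tau_i}\Big)u^T(x_i-\mu^\star)\prec\frac{\Lambda^3}{\sqrt{m\gamma}}.\tag{7}
$$

*Proof.* Write $T(x)=T_M(x;a,b)$, and let $e_i$ be the last expression in (6). By Proposition 3.1, $\rho(x_i)\prec\Lambda(\tau_i+\beta)$ and $1/\rho(x_i)\prec1/\tau_i$. Also, each of
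$$
\|x_i\|_M^2-\tau_i,\qquad\langle x_i,a\rangle_M,\qquad\langle x_i,b\rangle_M,\qquad\langle a,b\rangle_M
$$
is $\prec e_i$. Since clipping is 1-Lipschitz,
$$
|T(x_i)-\tau_i|\le|\langle x_i-a,x_i-b\rangle_M-\tau_i|+\frac{\rho(x_i)}{\sqrt k}+(\tau_i-\rho(x_i))_+\prec e_i.
$$
Together with $T\le\rho$ and the assumptions on $\kappa$, this gives (6).

For $i\in I'$, we have $e_i\le2\Lambda\tau_i/\sqrt m$. Using $T\ge\rho/\sqrt k$,
$$
\frac1{T(x_i)}\le\frac1{\tau_i}+\frac{\sqrt k\,|T(x_i)-\tau_i|}{\tau_i\rho(x_i)}\prec\frac\Lambda{\tau_i},\qquad\text{hence}\qquad\frac1{T(x_i)}-\frac1{\tau_i}\prec\frac{\Lambda^2}{\tau_i\sqrt m}.\tag{8}
$$
The variables $\zeta_i=(1/T(x_i)-1/\tau_i)\,u^Tx_i$ are independent given $\mathcal H=(M,a,b)$, and $\zeta_i\prec\Lambda^2/\sqrt{m\tau_i}$.

Replacing $x_i$ by $-x_i$ changes each argument of the median in (5), and hence $T$, by at most $4|\langle x_i,a\rangle_M|+4|\langle x_i,b\rangle_M|\prec\sqrt{\Lambda\gamma\tau_i/m}$. By symmetry of $x_i$ and (8),
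$$
\mathbb E[\zeta_i\mid\mathcal H]=\frac12\mathbb E\Big[\Big(\frac1{T(x_i)}-\frac1{T(-x_i)}\Big)u^Tx_i\,\Big|\,\mathcal H\Big]\prec\frac{\Lambda^3}{\tau_i}\sqrt{\frac\gamma m}.
$$
Note that $\sum_{I'}1/\tau_i\le3/\gamma$. The conditional means thus sum to $\prec\Lambda^3/\sqrt{m\gamma}$. By the Marcinkiewicz–Zygmund inequality, the conditionally centered sum has $L^r$ norm at most $C_r(\sum\|\zeta_i\|_{L^r}^2)^{1/2}$, so it obeys the same bound.

Finally, the left side of (7) equals
$$
\frac1\kappa\sum_{I'}\zeta_i+\Big(\frac1\kappa-1\Big)\sum_{I'}\frac{u^Tx_i}{\tau_i}-u^T\mu^\star\sum_{I'}\Big(\frac1{\hat\tau_i}-\frac1{\tau_i}\Big).
$$
The second sum is centered Gaussian with variance at most $3/\gamma$. The third sum is $\prec\Lambda^2/(\gamma\sqrt m)$ by (8), and $u^T\mu^\star\prec\sqrt\gamma$. This proves (7). $\square$

## 4. Application to heteroskedastic mean estimation

Proposition 3.3 requires, for each sample, two reference points that do not depend on it. Three reference points built from disjoint data are therefore enough. They are called anchors. Pilots are good anchors when the precision is spread over many samples, whereas single samples are needed when it is concentrated. Algorithm 1 chooses from the data.

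---

**Algorithm 1: Weighted mean with unknown noise levels and shape**

**Input:** $x_1,\dots,x_n$.

1. Draw uniformly at random disjoint index sets $G_1,G_2,G_3$ of size $\lfloor n/10\rfloor$, $B_1,\dots,B_7$ of size $8k$, and $\{i_0,i_1\}$. With $y_0=x_{i_0}-x_{i_1}$, set $M_h=S_{B_h}^{-1}/(y_0^TS_{B_h}^{-1}y_0)$.
2. Form $n+3$ anchors. Each $x_i$ is an anchor with support $\{i\}$ and penalty $0$. For $g\le3$, the pilot (2) computed on $G_g$ with $M_{4+g}$ is an anchor with support $G_g\cup B_{4+g}$ and penalty $1/\Psi$.
3. For anchors $a,b$ with disjoint supports, take the first $h\le4$ such that $B_h$ misses both supports. Let $L(a,b)$ be $\|a-b\|_{M_h}^2$ plus the two penalties.
4. Among triples $\theta$ of anchors with pairwise disjoint supports, select the first minimizer of $\mathrm{sc}(\theta)=(\min L)(\max L)$. The extrema are over the three pairs in $\theta$.
5. For each $i$, take the first two anchors $a,b$ of $\theta$ whose supports miss $i$, and the first $h\le4$ such that $B_h$ misses $i$ and both supports. Set $\hat\tau_i=T_{M_h}(x_i;a,b)$.

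**Output:** $\hat\mu=\hat W^{-1}\sum_ix_i/\hat\tau_i$, where $\hat W=\sum_i1/\hat\tau_i$.

---

The index $h$ always exists, because $i$, $a$ and $b$ exclude at most three of $B_1,\dots,B_4$. The algorithm uses polynomially many arithmetic operations and $O(n)$ scalar integrals.

For the analysis, a sample is assigned the number $\tau_i$ and a pilot the number $v_{G_g}$. For a triple $\theta$ with sorted numbers $v_1\le v_2\le v_3$, let
$$
\Lambda_\theta=\frac{v_2v_3}{\beta\gamma},\qquad\Lambda_*=\min_\theta\Lambda_\theta.
$$
These quantities depend only on $\tau$ and on the split drawn in step 1.

**Proposition 4.1 (Triples of anchors).** *Every triple satisfies $\Lambda_\theta\ge1$, $v_2\le\Lambda_\theta\beta$ and $v_3\le\Lambda_\theta\gamma$. Moreover, $\sum_\theta\Lambda_\theta^{-4}\le C$ and $\mathbb E\Lambda_*^{12}\le C$.*

*Proof.* The number assigned to an anchor is at least $1/W(\text{support})$. Two of the three supports miss the best sample, and one misses the best two. Hence $v_2\ge\beta$ and $v_3\ge\gamma$, which gives the first claim.

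At most $z+5$ anchors have a number not exceeding $z\gamma$. Thus at most $(z+5)^3$ triples have $\Lambda_\theta\le z$, and a dyadic summation gives the second claim.

Let $z=\tau_{(3)}/\gamma\ge1$. The three best samples show that $\Lambda_*\le(1+z)z\le2z^2$, which is sufficient if $z<40$. Otherwise, consider the event that each $G_g$ receives at least $1/20$ of the sum $W_3$. The terms of this sum are at most $W_3/z$, and the expected share of $G_g$ is at least $1/12$. Chernoff's bound, which remains valid without replacement [18, Theorem 4], shows that the event fails with probability at most $3e^{-cz}$.

On this event, $W^-(G_g)\ge W_3/40$, so $v_{G_g}\le360\gamma$. If $\tau_{(2)}\ge\gamma$, take the three pilots. If $\tau_{(2)}<\gamma$, take the two best samples and a pilot whose support misses both. By (1), $\Lambda_\theta\le C$ in either case. Therefore $\mathbb E\Lambda_*^{12}\le C+3(2z^2)^{12}e^{-cz}$, which is bounded uniformly in $z$. $\square$

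**Proposition 4.2 (Oracle risk).** *For all $\mu$, $\tau$ and $\Sigma$, the output of Algorithm 1 is unbiased and*
$$
\mathbb E(\hat\mu-\mu)(\hat\mu-\mu)^T\preceq\Big(\frac1{W_1}+C\Delta\Big)\Sigma.
$$
*In particular, $\mathcal R(\hat\mu)\le1/W_1+C\Delta$.*

*Proof.* The weights are invariant under translations. They are also invariant under $x_i\mapsto Ax_i$ for an invertible lower triangular $A$. Indeed, $S_B$ becomes $A_kS_BA_k^T/A_{11}^2$, where $A_k$ is the leading $k\times k$ block, and the calibration by $y_0$ removes the scalar. By the Cholesky factorization, we may take $\mu=0$ and $\Sigma=I$. We first condition on the split.

Multiplying all $M_h$ by $\tau_{i_0}+\tau_{i_1}$ does not change the output. Each $M_h$ then equals $\kappa_h$ times the unit-trace matrix of Proposition 3.1. Part (i) of that proposition gives $\kappa_h\asymp1$ and $\kappa_h-1\prec m^{-1/2}$. Pilots do not depend on the $\kappa_h$, so each anchor is a function of the samples in its support.

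For anchors with numbers $v_a\le v_b$, Propositions 3.1 and 3.2 give $L(a,b)\asymp v_b$. The lower bound comes from the penalty if $b$ is a pilot, and from Proposition 3.1(i) if $b$ is a sample. Hence
$$
\mathrm{sc}(\theta)\asymp\beta\gamma\Lambda_\theta.\tag{9}
$$

Fix a triple $\theta$, write $\Lambda=\Lambda_\theta$, and let $\hat\mu_\theta$ be the output when $\theta$ is used in step 5. The indices fall into at most twelve classes according to $(a,b,h)$, and Proposition 3.3 applies to each class. Since $\sum_i(x_i-\mu^\star)/\tau_i=0$,
$$
u^T(\hat\mu_\theta-\mu^\star)=\frac1{\hat W}\sum_i\Big(\frac1{\hat\tau_i}-\frac1{\tau_i}\Big)u^T(x_i-\mu^\star).\tag{10}
$$
By (6), $1/\hat W\prec\Lambda/\sum_i(\tau_i+\beta)^{-1}\le2\Lambda\beta$. By (7) and (1), the indices with $\tau_i\ge\gamma$ thus contribute $\prec\Lambda^4\beta/\sqrt{m\gamma}\le\Lambda^4\sqrt\Delta$ to (10).

An index with $\tau_i<\gamma$ is one of the best two, and $\tau_i\le2\beta$ by (1). Since $\hat W\hat\tau_i\ge1$, its contribution has absolute value at most
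$$
|\hat\tau_i-\tau_i|\cdot|u^T(x_i-\mu^\star)|/\tau_i.
$$
By (6), the first factor is $\prec\Lambda\min(\beta,\sqrt{\beta\gamma/m})\le\Lambda\sqrt{2\beta\Delta}$. The variable $u^T(x_i-\mu^\star)/\tau_i$ is centered Gaussian with variance
$$
\frac{W_1-1/\tau_i}{\tau_iW_1}\le\min\Big(\frac1{\tau_i},\,W_1-\frac1{\tau_i}\Big)\le\frac1\beta.
$$
Consequently, $u^T(\hat\mu_\theta-\mu^\star)\prec\Lambda_\theta^4\sqrt\Delta$.

Let $\theta_*$ attain $\Lambda_*$. The selected triple has a score no larger than that of $\theta_*$. By (9),
$$
\big(u^T(\hat\mu-\mu^\star)\big)^2\le\sum_\theta\big(u^T(\hat\mu_\theta-\mu^\star)\big)^2\Big(\frac{\mathrm{sc}(\theta_*)}{\mathrm{sc}(\theta)}\Big)^{12}\prec\Delta\,\Lambda_*^{12}\sum_\theta\Lambda_\theta^{-4}.
$$
Averaging over the split with Proposition 4.1 gives $\mathbb E(u^T(\hat\mu-\mu^\star))^2\le C\Delta$.

The proof ends with the classical decomposition of [19]. Given the split, $\hat\mu-\mu^\star$ is an odd function of the differences $x_i-x_j$. It is therefore centered and independent of $\mu^\star$, and the two covariances add. $\square$

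If $\Sigma$ is known, take $k=p$, empty blocks $B_h$ and $M_h=\Sigma^{-1}/p$. The conclusions of Proposition 3.1 then hold with $m=p$, and so does the rest of the proof.

Since $\Delta\le1/W_2$, the benchmark $1/W_2$ of [4, 8] is always met up to a constant, without knowledge of the shape. The new bound can be much smaller. For $\tau=(\varepsilon,1,\dots,1)$ with $\varepsilon\to0$, it is $O(1/(mn))$, whereas $1/W_2=1/(n-1)$.

## 5. Lower bound

The lower bound uses a hypercube prior, as in Assouad's method [20]. The next proposition shows that an unknown shape limits the information on each noise level to $O(m)$ degrees of freedom.

**Proposition 5.1 (Information limit).** *Let $\eta=\eta_0/\sqrt m$ for a small absolute constant $\eta_0$, let $n'\in\{n,n+1\}$, and let $s$ be uniform on $\{\pm1\}^J$. Let $K(s)$ be an $n'\times n'$ diagonal matrix with $|K_{ii}(s)-1|\le\eta$. Suppose that each sign affects at most two entries and each entry depends on at most one sign.*

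*There is a prior on $\Sigma$, independent of $s$, with the following property. If the rows of $R$ are independent $\mathcal N(0,K_{ii}(s)\Sigma)$ given $(s,\Sigma)$, and $f=f_0(R)+\sum_js_jR^Tw_j$ with fixed vectors $w_j$, then every estimator $\hat f(R)$ satisfies*
$$
p^{-1}\mathbb E\|\hat f-f\|_{\Sigma^{-1}}^2\ge c\sum_j\|w_j\|^2.
$$
*If $m$ is replaced by $p$, the choice $\Sigma=I$ has this property.*

*Proof.* If $p\le4n'$, or if $m$ is replaced by $p$, take $\Sigma=I$. Set $A=I/p$, $N=p$ and $\mathcal F=\sigma(R)$.

Otherwise, let $\Sigma^{-1}$ be Wishart with $p+n'$ degrees of freedom and identity scale. By conjugacy,
$$
p^{-1}\mathbb E[\Sigma^{-1}\mid R,s]=\frac{p+2n'}p\,(I+R^TK^{-1}R)^{-1}\succeq A:=(I+2R^TR)^{-1}.
$$
Given $s$, the density of $R$ is proportional to
$$
|K|^{-p/2}|I+R^TK^{-1}R|^{-(p+2n')/2}=|K|^{n'}|K+RR^T|^{-(p+2n')/2}.
$$
Let $Q$ be $n'\times n'$ Wishart with $N=2n'$ degrees of freedom and scale $K^{-1}$, and let $Z$ be an independent $n'\times p$ standard Gaussian matrix. Integrating out $Q$ shows that $Q^{-1/2}Z$ has the same density. This is the dual representation of the matrix $t$ distribution [21]. We realize $R$ in this way and set $\mathcal F=\sigma(R,Q)$.

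In both cases $N\le8m$, and the signs are independent given $\mathcal F$. The posterior of $s_j$ involves at most two independent scaled $\chi^2_N$ variables, which are squared row norms of $R$ or diagonal entries of $Q$. Their laws under $s_j=\pm1$ have Kullback–Leibler divergence at most $CN\eta^2$. For small $\eta_0$, Pinsker's inequality gives $\mathbb E|\mathbb E[s_j\mid\mathcal F]|\le1/8$. Hence $\operatorname{Var}(s_j\mid\mathcal F)\ge1/2$ with probability at least $3/4$. By conditional independence,
$$
p^{-1}\mathbb E\|\hat f-f\|_{\Sigma^{-1}}^2\ge\mathbb E\|\hat f-f\|_A^2\ge\sum_j\mathbb E\big[\operatorname{Var}(s_j\mid\mathcal F)\,\|R^Tw_j\|_A^2\big].
$$

It remains to check that $\|R^Tw_j\|_A^2\ge c\|w_j\|^2$ with probability at least $3/4$. In the first case, this is a $\chi_p^2$ bound. In the second, $RAR^T=RR^T(I+2RR^T)^{-1}$. Since $p>4n'$, the standard Gaussian singular value bounds give $\lambda_{\min}(RR^T)\ge\lambda_{\min}(ZZ^T)/\|Q\|\ge c$ with the required probability. $\square$

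**Proposition 5.2 (Local minimax bound).** *For every profile $\tau$ and every estimator $\hat\mu$, there are $\mu$, $\Sigma$ and a profile $\tau'$ with $\tau_i\le\tau_i'\le3\max(\tau_i,\beta)$ for all $i$, under which*
$$
\mathcal R(\hat\mu)\ge1/W_1(\tau')+c\,\Delta(\tau').
$$
*If $\Sigma$ is known, the same holds with $m$ replaced by $p$.*

Only the smallest noise level can lie below $\beta$. The bound therefore holds even if all the others are known within a factor of three.

*Proof.* Assume that $\tau$ is sorted. Every admissible $\tau'$ satisfies $\Delta\le\Delta(\tau')\le3\Delta$. Below, admissible profiles $\tau(s)$ are constructed whose total precision $W'$ does not depend on $s$.

Draw $s$ and $\Sigma$ as in Proposition 5.1, and draw $\mu\sim\mathcal N(0,\tau_0\Sigma)$ with $\tau_0\ge\gamma$. Let $V=W'+1/\tau_0$. Given the data, $s$ and $\Sigma$, the mean is Gaussian with center $f=V^{-1}\sum_ix_i/\tau_i(s)$ and covariance $\Sigma/V$. The average risk is thus
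$$
1/V+p^{-1}\mathbb E\|\hat\mu-f\|^2_{\Sigma^{-1}}.
$$
It suffices to bound the second term below by $c\Delta$ uniformly in $\tau_0$, and then to take $\tau_0$ large.

*Case $\tau_2\ge\gamma$.* Let $t_i=2\max(\tau_i,\beta)$ and $\varepsilon=\eta/2$. For $j\le n/2$, set
$$
\frac1{\tau_{2j-1}(s)}=\frac1{t_{2j-1}}+\frac{\varepsilon s_j}{t_{2j}},\qquad\frac1{\tau_{2j}(s)}=\frac{1-\varepsilon s_j}{t_{2j}}.
$$
An unpaired index keeps the level $t_n$. Then $V\le2/\beta$ and
$$
f=f_0+\sum_js_j\frac{\varepsilon(x_{2j-1}-x_{2j})}{Vt_{2j}},
$$
where $f_0$ depends on the data only. Let $R$ have the rows $(x_i-\mu)/\sqrt{t_i}$ and $\mu/\sqrt{\tau_0}$. The data are a function of $R$, and Proposition 5.1 applies with $\|w_j\|^2\ge\varepsilon^2/(V^2t_{2j})$. Since $\sum_j1/t_{2j}\ge1/(4\beta)$, it gives the lower bound $c\beta/m$. By (1), $\beta/m\ge\Delta/2$ in this case.

*Case $\tau_2<\gamma$.* Let $t=5\tau_2/4$ and $\varepsilon=\min(1/5,\eta\sqrt{\gamma/t})$. With a single sign, set $\tau_1(s)=t(1+\varepsilon s)$ and $\tau_2(s)=t(1-\varepsilon s)$, and keep the other levels. Let $e_\pm=e_1\pm e_2$, where $e_1,e_2$ are the first coordinate vectors of $\mathbb R^n$. After integrating out $\mu$, the data matrix $X$ has row covariance
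$$
K_0+\frac{s\varepsilon t}2(e_-e_+^T+e_+e_-^T),\qquad K_0=D_0+\tau_0\mathbf 1\mathbf 1^T,
$$
where $D_0=\operatorname{diag}(t,t,\tau_3,\dots,\tau_n)$. Since $K_0e_-=te_-$, we have $e_-^TK_0^{-1}e_-=2/t$ and $e_-^TK_0^{-1}e_+=0$. Moreover, taking $z=1$ below,
$$
e_+^TK_0^{-1}e_+=\min_z\Big\{\|e_+-z\mathbf 1\|_{D_0^{-1}}^2+\frac{z^2}{\tau_0}\Big\}\le\frac2\gamma.
$$
Hence, for a fixed orthogonal matrix $O$, the row covariance of $R=OK_0^{-1/2}X$ is $\operatorname{diag}(1+s\varrho,1-s\varrho,1,\dots,1)$, with $\varrho\le\varepsilon\sqrt{t/\gamma}\le\eta$. Here
$$
f=f_0-\frac{s\varepsilon X^Te_-}{t(1-\varepsilon^2)V},\qquad t(1-\varepsilon^2)V\le5.
$$
Proposition 5.1 applies with $\|w_1\|^2\ge2t\varepsilon^2/25\ge c\min(\tau_2,\gamma/m)\ge c\Delta$. $\square$

The two bounds determine the price of adaptation when the two best samples carry at most a fraction $1-\delta$ of the total precision.

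**Proposition 5.3 (Price of adaptation).** *For $1/m\le\delta\le1/2$,*
$$
\inf_{\hat\mu}\ \sup_{\mu,\ \Sigma,\ \tau:\,W_3\ge\delta W_1}\ \frac{\mathcal R(\hat\mu)}{\mathcal R(\mu^\star)}=1+\Theta\Big(\frac1{\delta\min(n,p)}\Big).
$$

*Proof.* The upper bound follows from Proposition 4.2 and $W_1\Delta\le1/(\delta m)$. For the lower bound, apply Proposition 5.2 with $\tau_1=\tau_2=1$ and $\tau_i=(n-2)/(12\delta)$ for $i\ge3$. Every admissible $\tau'$ has $W_3(\tau')\ge4\delta$ and $W_1(\tau')-W_3(\tau')\le2$, so it lies in the class. It also satisfies $W_1(\tau')\Delta(\tau')\ge\frac23(1+12\delta m)^{-1}$. $\square$

## 6. Conclusion

An estimator of a common mean has been constructed for Gaussian samples with unknown noise levels and an unknown shared shape. Its excess over the oracle risk is $O(\Delta)$, and this order is locally minimax at every profile. Not knowing the shape replaces $p$ by $\min(n,p)$ in this remainder and leaves the oracle term unchanged.

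The constants, including $m_0$, have not been optimized. Some restriction on the dimension is necessary in view of the one-dimensional lower bounds [4, 5]. Covariances that are not proportional to each other are not covered.
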